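# Perfect-foresight Smith dynamics subject to exploration cost reach Nash equilibrium in every finite monotone game by a payoff-independent deadline

Claude

*Autonomous unpublished manuscript*

***Abstract***

We study evolutionary game dynamics in which agents foresee the evolution of the population and share a budget for exploration. The model is a discounted mean field game that becomes singular when the Lagrangian multiplier of the budget vanishes. Our main result concerns the Smith protocol with a quadratic cost averaged over the population. In every finite game with a continuous monotone utility, the multiplier vanishes in finite time, and from then on the population is at an exact Nash equilibrium. The arrival time has a bound that depends only on the number of actions, the sampling weights, the budget, and the discount rate. No potential, strict monotonicity, smoothness, or interior equilibrium is needed. Solutions exist at every discount rate, and the path of the population is unique until arrival. We prove a similar deadline for the logit protocol on a compact action space, when the utility is monotone and of finite rank and the budget leaves a margin around an equilibrium at which all actions have equal utility. With a static Hamilton–Jacobi–Bellman equation instead, the logit dynamic can fail to arrive in finite time.

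# 1. Introduction

## 1.1 Study background

Evolutionary game dynamics (EGDs) explain how a population may come to play a Nash equilibrium through individual revisions. A central class for this purpose is that of monotone games, also called stable or contractive games. It contains the concave potential games and the zero-sum games. Building on Smith [3], Hofbauer and Sandholm [4] proved that impartial pairwise comparison dynamics converge in these games, and Cheung [5] treated continuous action spaces. The convergence is asymptotic.

Yoshioka [1] added two ingredients to EGDs. Agents compare values obtained from a Hamilton–Jacobi–Bellman (HJB) equation, and their exploration is limited by a budget with Lagrangian multiplier $\eta$. The HJB equation there is static, so agents plan as though the population would stay where it is. Since the revision rates involve division by $\eta$, both [1] and its sequel [2] keep $\eta$ away from zero by regularization or by assumption. Yet the computations in [1] show $\eta$ falling toward zero near equilibrium. That paper asks whether $\eta$ can vanish in finite time. It also leaves open the model with a time-dependent HJB equation, where it expects uniqueness to be difficult.

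With a time-dependent HJB equation and a fixed $\eta$, one obtains a finite-state mean field game (MFG) [6,7]. The closest result in this direction is due to Barreiro-Gomez and Park [8]. For strongly monotone games with an interior equilibrium, they show that the state at the middle of a long horizon approaches that equilibrium. The turnpike estimates of Cirant and Porretta [9] and the results of Höfer [10] for potential MFGs are also asymptotic. Another related model is the perfect foresight dynamic of Matsui and Matsuyama [11], analyzed in potential games by Hofbauer and Sorger [12]. As far as we recall, its convergence to an interior evolutionarily stable state was studied in unpublished work of Rapp.

Exact arrival is known for normalized gradient flows under curvature assumptions [13] and for control problems with nonsmooth tracking terms [14]. In both cases one function is being minimized. We know of no such theorem for general monotone games played by forward-looking agents.

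## 1.2 Aim and contribution

We determine the long-run behavior of the cost-constrained EGD with a time-dependent HJB equation in monotone games.

First, we treat the Smith protocol with $n$ actions, quadratic cost, budget $\varepsilon$, and discount rate $\delta$. For every continuous monotone utility, we prove that the population is at a Nash equilibrium from a time

$$T^*\le C\varepsilon^{-1/2}\left(1+\delta\varepsilon^{-1/2}\right)^{A}$$

onward (**Theorem 1**). The constants depend only on $n$ and the sampling weights. Thus one deadline serves all these games and all initial states, however flat or badly conditioned the utility is. The time $T^*$ is exactly when $\eta$ vanishes. We also prove existence past this singular time and uniqueness of the path up to it.

Second, we prove a deadline for the logit protocol on a compact action space (**Theorem 2**). Here the utility must be monotone and of finite rank, and the budget must leave a margin around an equilibrium at which all actions have equal utility.

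Third, we give examples that show which features of these results cannot be removed. In particular, the static logit model of [1] never reaches equilibrium in rock–paper–scissors under a small budget, whereas its perfect-foresight version does.

Our model differs from that of [1] in two respects. The HJB equation is time-dependent, and for the Smith protocol the cost is averaged over the actual population. We do not settle the finite-time question for the static difference maximization models of [1].

The proofs use the duality computation of Lasry and Lions [6] and the Lyapunov function of [3,4]. They also need a geometric estimate, which we prove in full. Its volume argument is related to the mean-width method for self-contracted curves [15,16], and its recursion on thin directions resembles arguments for chasing convex bodies [17].

## 1.3 Structure of this paper

**Section 2** formulates the dynamics. **Section 3** states the results. **Section 4** works out three examples, and **Section 5** concludes. The proofs of the theorems are in the **Appendix**.

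# 2. Evolutionary game dynamics

We write $(a)_+=\max\{a,0\}$ and use $|\cdot|$ for the Euclidean norm. A distribution of actions is a Nash equilibrium if every action in its support maximizes the utility against it. Throughout, $\delta,\varepsilon>0$.

## 2.1 Difference maximization case: Smith model

Let $n\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^n$. Fix a utility $U:\Delta\to\mathbb R^n$ and sampling weights $\kappa\in\Delta$ with $\kappa_*=\min_i\kappa_i>0$. An agent switches from $i$ to $j$ at rate $\kappa_ju_{ij}$, where $u_{ij}\ge0$. The distribution $\mu$ and value function $\Phi$ satisfy

$$\dot\mu_i=\sum_j\left(\mu_j\kappa_iu_{ji}-\mu_i\kappa_ju_{ij}\right),\tag{1}$$

$$\dot\Phi_i=\delta\Phi_i-\delta U_i(\mu)-H_i.\tag{2}$$

When $\eta>0$, the term $H_i$ is the maximum over $v\ge0$ of

$$\sum_j\kappa_j\left(v_j(\Phi_j-\Phi_i)-\frac\eta2v_j^2\right),\tag{3}$$

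and $(u_{ij})_j$ is the maximizer. The multiplier enforces the budget:

$$c:=\frac12\sum_{i,j}\mu_i\kappa_ju_{ij}^2\le\varepsilon,\qquad\eta\ge0,\qquad\eta(\varepsilon-c)=0.\tag{4}$$

The next definition makes this precise. The model of interest has $\chi=0$. The case $\chi>0$ is the regularization used in Proposition 1 of [1].

***Definition 1***

*Let $\chi\ge0$. A solution consists of a locally Lipschitz $\mu:[0,\infty)\to\Delta$, a bounded and locally Lipschitz $\Phi:[0,\infty)\to\mathbb R^n$, and measurable $u_{ij},H_i\ge0$. Put*

$$G=\frac12\sum_{i,j}\mu_i\kappa_j(\Phi_j-\Phi_i)_+^2,\qquad\eta=\sqrt{\frac{G+\chi}{\varepsilon}}.\tag{5}$$

*At almost every time, we require (1), (2), and the following.*

*(a) If $\eta>0$, then $u_{ij}=(\Phi_j-\Phi_i)_+/\eta$ and $H_i=\frac\eta2\sum_j\kappa_ju_{ij}^2$.*

*(b) If $\eta=0$, then $\Phi_1=\dots=\Phi_n$, $\mu\cdot H=0$, and $c\le\varepsilon$.*

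In case (a) we have $c=\varepsilon-\chi/\eta^2$, so (4) holds when $\chi=0$. In case (b), exploration is free and all actions have the same value. The term $H_i$ may then be positive only at an unoccupied action, which an agent would leave instantly. In both cases (3) is at most $H_i$, with equality at $(u_{ij})_j$ if $\mu_i>0$. This is the usual verification condition for optimality.

***Remark 1*** This protocol is called the BNN model in [1]. There, the origin $i$ in (4) is weighted by $\kappa_i$ instead of $\mu_i$. That choice bounds all rates, so an occupied action can never be emptied. Our $c$ is what the population actually spends.

## 2.2 Value maximization case: Logit model

Let $\Omega$ be a compact metric space with a probability measure $\kappa$. Let $\mathcal D_\varepsilon$ be the set of probability densities $u$ with $\int u\ln u\,\mathrm d\kappa\le\varepsilon$. This is the constraint of [1]. Agents revise at rate one, so

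$$\frac{\mathrm d\mu_t}{\mathrm dt}=u_t\kappa-\mu_t.\tag{6}$$

The HJB equation is $\partial_t\Phi=(1+\delta)\Phi-\delta U$ up to a term independent of the action. Therefore, up to such a term,

$$\Phi(t,x)=\delta\int_t^\infty e^{-(1+\delta)(s-t)}U(x,\mu_s)\,\mathrm ds.\tag{7}$$

***Definition 2***

*A solution is a measurable family $u_t\in\mathcal D_\varepsilon$, with $\mu$ and $\Phi$ given by (6) and (7), such that $u_t$ maximizes $\int\Phi(t,\cdot)u\,\mathrm d\kappa$ over $\mathcal D_\varepsilon$ for almost every $t$.*

When the multiplier $\eta$ of this maximization is positive, $u_t$ is the logit density proportional to $e^{\Phi(t,\cdot)/\eta}$.

# 3. Mathematical analysis

## 3.1 Difference maximization case: Smith model

***Assumption 1***

*The utility $U$ is continuous, and $(U(\mu)-U(\nu))\cdot(\mu-\nu)\le0$ for all $\mu,\nu\in\Delta$.*

***Theorem 1***

*Under Assumption 1, the following hold for all $\delta,\varepsilon>0$ and every initial state $\mu(0)\in\Delta$.*

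*(i) A solution exists for every $\chi\ge0$.*

*(ii) For $\chi=0$, there is a time $T^*$, common to all solutions, such that $\eta>0$ on $[0,T^*)$ and $\eta=0$ on $[T^*,\infty)$. It is the first time from which $\mu(t)$ is always a Nash equilibrium. Moreover,*

$$T^*\le\frac{C}{\sqrt\varepsilon}\left(1+\frac{\delta}{\sqrt\varepsilon}\right)^{A},\tag{8}$$

*where $A$ depends only on $n$, and $C$ only on $n$ and $\kappa_*$.*

*(iii) All solutions with $\chi=0$ have the same path $\mu$ on $[0,T^*]$. On this interval, the regularized paths converge to it uniformly as $\chi\downarrow0$. If the Nash equilibrium is unique, the entire path is unique.*

The proof has three parts. Comparing a solution with its own time shifts shows that $\eta$ decays exponentially at a rate independent of $U$. We then divide time into intervals on which $\eta$ halves. In the coordinates $z_i=\sqrt{\mu_i}$, each interval yields a half-space that misses a current point by a definite amount and nearly contains all much later points. Finally, a bounded path in finite dimension cannot sustain such cuts for long. The square-root coordinates are what allow equilibria on the boundary of $\Delta$.

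## 3.2 Value maximization case: Logit model

***Assumption 2***

*Up to a term independent of $x$, the utility is*

$$U(x,\mu)=g(x)\cdot V(m),\qquad m=\int g\,\mathrm d\mu,$$

*where $g:\Omega\to\mathbb R^d$ is continuous. On $X=\operatorname{conv}g(\Omega)$, the map $V$ is continuous and satisfies $(V(m)-V(m'))\cdot(m-m')\le0$. There are $m^*$ and $\rho>0$ such that $V(m^*)=0$ and*

$$K_\varepsilon=\left\{\int gu\,\mathrm d\kappa:\ u\in\mathcal D_\varepsilon\right\}$$

*contains the closed ball of radius $\rho$ about $m^*$.*

***Theorem 2***

*Under Assumption 2, the logit model has a solution from every initial distribution. Along every solution, $\mu_t$ is a Nash equilibrium for all $t\ge C(1+\delta)^A$. Here $A$ depends only on $d$, and $C$ only on $d$ and $\operatorname{diam}(X)/\rho$.*

## 3.3 Some remarks

***Remark 2*** Theorem 1 extends to several populations that share the budget, and hence to two-player zero-sum matrix games. Partition the actions into populations and allow switches only within each one. In the model and the proof, restrict sums over destinations, maxima, minima, and the equalities in (b) to a population. Nothing else changes.

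***Remark 3*** The last condition of Assumption 2 holds if $1,g_1,\dots,g_d$ are linearly independent in $L^2(\kappa)$ and some Nash equilibrium has a positive density $u^*$ with $\int u^*\ln u^*\,\mathrm d\kappa<\varepsilon$. Indeed, $g\cdot V(m^*)$ is then constant $\kappa$-almost everywhere, so $V(m^*)=0$. For small $a\in\mathbb R^d$, the densities $u^*(1+a\cdot(g-m^*))$ belong to $\mathcal D_\varepsilon$, and their moments cover a neighborhood of $m^*$.

***Remark 4*** If $\Omega$ is finite and $\varepsilon\ge\ln(1/\kappa_*)$, the budget is never restrictive, and Definition 2 gives the perfect foresight dynamic [11]. Thus, in a finite continuous monotone game with a fully mixed equilibrium, every perfect foresight path enters the set of Nash equilibria in finite time and stays there.

# 4. Demonstrative examples

## 4.1 A dominant action

In the Smith model, let $U$ be constant in $\mu$, with action 1 strictly best. By (4) and the Cauchy–Schwarz inequality, $\dot\mu_1\le\sqrt{2\varepsilon\kappa_1}$. Hence

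$$T^*\ge\frac{1-\mu_1(0)}{\sqrt{2\varepsilon\kappa_1}}.$$

The factor $\varepsilon^{-1/2}$ in (8) is therefore necessary. So is the dependence on $\kappa_*$, and uniform weights show that no bound is independent of $n$.

## 4.2 Rock–paper–scissors

Consider the logit model with three actions, uniform $\kappa$, and $\varepsilon<\ln(3/2)$. Put $m=\mu-\kappa$, which lies in a plane. Then $V(m)=Jm$ with $J$ skew-symmetric and invertible, and Assumption 2 holds with $m^*=0$. Suppose $m(0)\ne0$.

Every feasible path satisfies $\dot m=v-m$ with $v\in K_\varepsilon$. Let $\bar v$ maximize $Jm\cdot v'$ over $v'\in K_\varepsilon$, and put $W=Jm\cdot\bar v$. This quantity is comparable to $|m|$, and

$$\dot W=Jv\cdot\bar v-W.\tag{9}$$

With the static HJB equation, $\Phi$ is a positive multiple of $U$ plus a constant (Eq. (35) in [1]). Hence $v=\bar v$ and $W(t)=e^{-t}W(0)$. *The static model never arrives, whatever the discount rate.*

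With perfect foresight, Theorem 2 gives arrival in finite time. The arrival time must, however, grow with $\delta$. The set $K_\varepsilon$ lies inside the open simplex and has a positively curved boundary, so the maximizer of a linear function on it is Lipschitz in the direction of that function. By (7), $v$ is the maximizer for a vector within $C/\delta$ of $Jm$. Thus $|v-\bar v|\le C/(\delta W)$, and (9) gives

$$\frac{\mathrm d}{\mathrm dt}W^2\ge-2W^2-\frac C\delta.$$

Arrival therefore takes at least $\frac12\ln\delta-C'$ units of time, with $C'$ independent of $\delta$.

## 4.3 Common-pool resource

The harvesting example in [1] has $\Omega=[0,1]$, uniform $\kappa$, $g(x)=x$, and $V(m)=(m+\varepsilon')^{-1/2}-2$ for a small $\varepsilon'>0$. Its equilibrium mean is $m^*=1/4-\varepsilon'$.

Here $K_\varepsilon=[m_\varepsilon,1-m_\varepsilon]$, where $m_\varepsilon$ is the mean of the decreasing exponential density with relative entropy $\varepsilon$. Assumption 2 holds exactly when $\varepsilon>\varepsilon_c$, where $m_{\varepsilon_c}=m^*$. As $\varepsilon'\downarrow0$, this threshold tends to approximately $0.409$.

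Start from the uniform distribution. If $\varepsilon>\varepsilon_c$, use the density with mean $m_\varepsilon$ until

$$T^*=\ln\frac{1/2-m_\varepsilon}{m^*-m_\varepsilon},$$

and a density in $\mathcal D_\varepsilon$ with mean $m^*$ afterward. This is a solution for every $\delta$, because $V(m(t))$ is negative before $T^*$ and zero afterward.

If $\varepsilon\le\varepsilon_c$, every feasible path has $m(t)>m^*$ at all finite times. The margin in Assumption 2 therefore cannot be dropped. The budgets tabulated for this example in [1] are at most $0.375$, just below the threshold.

# 5. Conclusion

For perfect-foresight Smith dynamics in finite monotone games, the vanishing of the multiplier marks exact arrival at equilibrium. It occurs by a deadline that does not depend on the utility. For finite-rank monotone logit models, a deadline holds under a margin condition on the budget.

Our exponent $A$ grows rapidly with the dimension, while the lower bound in Section 4.2 is only logarithmic in $\delta$. The sharp dependence remains open. So does the replicator protocol, for which the sampling weights depend on the population and the duality argument below does not apply.

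# Appendix

## A.1 An estimate for increasing sequences of convex functions

***Lemma A1***

*For each integer $d\ge0$, there are $C_d\ge1$ and $\alpha_d\ge0$ with the following property. Let $f_0\le\dots\le f_N$ be convex 1-Lipschitz functions on $\mathbb R^d$. Let $y_1,\dots,y_N\in\mathbb R^d$ satisfy*

$$\sum_{k=2}^N|y_k-y_{k-1}|\le L,\qquad\max_k\,(f_N-f_0)(y_k)\le D.$$

*Then, for every $\gamma\in(0,1]$,*

$$\sum_{k=1}^N(f_k-f_{k-1})(y_k)\le\gamma L+C_d\gamma^{-\alpha_d}D.\tag{10}$$

***Proof of Lemma A1***

We use induction on $d$. For $d=0$ the sum telescopes, so we take $C_0=1$ and $\alpha_0=0$. For $d\ge1$, put

$$C'=C_{d-1}(\gamma/2)^{-\alpha_{d-1}},\qquad\theta=\frac{\gamma}{18C'}.$$

***Step 1. Partition***

For an interval of indices $I=\{a+1,\dots,b\}$, let $\Gamma_I$ be its contribution to the sum in (10). Define

$$L_I=\sum_{k=a+2}^b|y_k-y_{k-1}|,\qquad D_I=\max_{k\in I}\,(f_b-f_a)(y_k).$$

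The functions $E_k=f_k-f_a$ are 2-Lipschitz. Hence

$$\Gamma_I=E_b(y_b)+\sum_{k=a+1}^{b-1}\left(E_k(y_k)-E_k(y_{k+1})\right)\le D_I+2L_I.$$

Partition $\{1,\dots,N\}$ into as few intervals as possible subject to $D_I\ge\theta L_I$. Such partitions exist because singletons qualify. Every piece satisfies

$$\Gamma_I\le D_I+2L_I\le3D_I/\theta.\tag{11}$$

For adjacent pieces $I,J$, minimality gives $D_I\le D_{I\cup J}<\theta L_{I\cup J}$. Pair each piece with its successor, and the last piece with its predecessor. Each step of the path is counted at most three times. Including the case of a single piece, we obtain

$$\sum_ID_I\le3\theta L+D.\tag{12}$$

Let $S_I$ be the convex hull of the subdifferentials $\partial f_k(y_j)$ for $a\le k\le b$ and $j\in I$. It is a compact subset of the unit ball. Call $I$ *thin* if $S_I$ lies within distance $\theta$ of an affine hyperplane, and *thick* otherwise.

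***Step 2. Thin pieces***

Choose orthonormal coordinates $y=(y',\zeta)$ in which the last coordinate of every $e\in S_I$ is within $\theta$ of a number $c_0$. For $a\le k\le b$, set

$$F_k(y)=\max_{e\in S_I}\left\{e\cdot y+\min_{j\in I}\left(f_k(y_j)-e\cdot y_j\right)\right\}.$$

These functions are convex, 1-Lipschitz, and nondecreasing in $k$. They satisfy $F_b\le F_a+D_I$ everywhere. For $j\in I$, we have $F_k(y_j)=f_k(y_j)$, because $S_I$ contains $\partial f_k(y_j)$. Moreover, $F_k-c_0\zeta$ is $\theta$-Lipschitz in $\zeta$.

Write $y_k=(y_k',\zeta_k)$ for $k\in I$, and set $\zeta_a:=\zeta_{a+1}$. Define convex 1-Lipschitz functions on $\mathbb R^{d-1}$ by

$$\tilde f_k(y')=F_k(y',\zeta_k)-c_0\zeta_k+\theta\sum_{j=a+1}^k|\zeta_j-\zeta_{j-1}|.$$

Then

$$\tilde f_k-\tilde f_{k-1}\ge(F_k-F_{k-1})(\cdot,\zeta_k)\ge0,\qquad\tilde f_b-\tilde f_a\le D_I+2\theta L_I\le3D_I.$$

The induction hypothesis, applied at the points $y_k'$, gives $\Gamma_I\le\gamma L_I/2+3C'D_I$. By (12) and the choice of $\theta$,

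$$\sum_{I\text{ thin}}\Gamma_I\le\gamma L+3C'D.\tag{13}$$

***Step 3. Thick pieces***

If $I$ is thick, we can choose $d+1$ points of $S_I$ successively, each after the first at distance more than $\theta$ from the affine hull of its predecessors. Thus $\operatorname{vol}(S_I)\ge\theta^d/d!$.

Let $\bar y$ be a point $y_j$, $j\in I$, at which $D_I$ is attained. If $e'\in\partial f_k(y_j)$ is any generator of $S_I$, then for all $y$,

$$f_b(y)\ge f_k(y_j)+e'\cdot(y-y_j)\ge f_b(\bar y)+e'\cdot(y-\bar y)-D_I-2L_I.$$

The inequality between the outer terms is affine in $e'$, so it holds for all $e'\in S_I$. Fix $e_0\in\partial f_b(\bar y)$ and put $e=(1-\theta/6)e_0+(\theta/6)e'$. By (11),

$$f_b(y)-e\cdot y\ge f_b(\bar y)-e\cdot\bar y-\frac{D_I}2=f_a(\bar y)-e\cdot\bar y+\frac{D_I}2.$$

Define $Q_k(e)=\min_{1\le j\le N}(f_k(y_j)-e\cdot y_j)$. It is nondecreasing in $k$, and $Q_N-Q_0\le D$. We have shown that $Q_b-Q_a\ge D_I/2$ on a subset of the unit ball of volume at least $(\theta^2/6)^d/d!$. Integrating over that ball, whose volume is at most $2^d$, and summing gives

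$$\sum_{I\text{ thick}}D_I\le2\,d!\,(12/\theta^2)^dD.$$

Together with (11) and (13), this proves (10) with $\alpha_d=(2d+1)(\alpha_{d-1}+1)$. □

## A.2 A criterion for finite-time arrival

***Lemma A2***

*Let $\beta\ge1$ and $T^*\in(0,\infty]$. On $[0,T^*)$, let $z_t\in\mathbb R^d$ and $r(t)>0$ be continuous, with $r(t)\to0$ as $t\uparrow T^*$. Let $\varphi_s$ be differentiable convex functions on $\mathbb R^d$ with $\varphi_s(z_s)=0$. Let $B(t,s)\ge0$ be Borel measurable with $B(s,s)=0$. Put*

$$M(t,s)=-\varphi_t(z_s)-\varphi_s(z_t),$$

*and assume the following.*

***(P1)*** *The range of $z$ has diameter at most $\beta$, its length on $[0,T]$ is at most $\beta(1+T)$, and $e^{t/\beta}r(t)$ is nonincreasing.*

***(P2)*** *$M\ge0$. For each $h>0$, the function $M(t,t+h)$ is locally Lipschitz in $t$, and almost everywhere*

$$\frac{\mathrm d}{\mathrm dt}M(t,t+h)\le\delta M(t,t+h)-B(t,t+h).$$

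***(P3)*** *Whenever $0\le s-t\le1$,*

$$|\nabla\varphi_s(z_t)|\le\beta\left(r(s)+B(t,s)\right),\qquad\varphi_s(z_t)\ge\int_t^s\left(\frac{r(s)}\beta-\beta B(\tau,s)\right)\mathrm d\tau.$$

*Then $T^*\le C(1+\delta)^{\alpha_d+4}$, where $C$ depends only on $d$ and $\beta$.*

***Proof of Lemma A2***

Define $\tau_k$ by $r(\tau_k)=r_k:=2^{-k}r(0)$. Then $\tau_k\uparrow T^*$, and $\ell_k:=\tau_k-\tau_{k-1}\le\beta$. Let $\sigma(t)$ be the length of $z$ on $[0,t]$, and put $\lambda_k=\sigma(\tau_k)-\sigma(\tau_{k-1})$. Convexity and (P3) with $t=s$ give

$$-\varphi_s(y)\le\beta r(s)|y-z_s|\quad\text{for all }y.\tag{14}$$

***Step 1. One cut in each interval***

Fix $k\ge1$. Write $\ell=\ell_k$ and $\lambda=\lambda_k$, and translate $[\tau_{k-1},\tau_k]$ to $[0,\ell]$. On this interval, $r_k\le r\le2r_k$. Thus (14) gives $M(t,s)\le4\beta r_k|z_t-z_s|$. For $0<h\le\ell/4$, it follows that

$$\int_0^{3\ell/4}M(t,t+h)\,\mathrm dt\le4\beta r_k\lambda h.$$

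Multiply the inequality in (P2) by $\min\{1,4t/\ell\}$ and integrate by parts over $[0,3\ell/4]$. The boundary term can be dropped because $M\ge0$. We obtain

$$\int_{\ell/4}^{3\ell/4}B(t,t+h)\,\mathrm dt\le\left(\delta+\frac4\ell\right)4\beta r_k\lambda h\le\frac{16\beta^2(1+\delta)r_k\lambda h}{\ell}.\tag{15}$$

Set

$$w=w_k:=\frac{\ell^2}{128\beta^4(1+\delta)(\ell+\lambda)}\le\min\{\ell/4,1\}.$$

Integrate (15) over $h\in(0,w)$ and use Fubini's theorem. There is then an $s\in[\ell/2,3\ell/4]$ with

$$\int_{s-w}^sB(\tau,s)\,\mathrm d\tau\le\frac{32\beta^2(1+\delta)r_k\lambda w^2}{\ell^2}\le\frac{wr_k}{4\beta^2}.$$

Choose $t\in[s-w,s-w/2]$ with $B(t,s)\le r_k$. By (P3),

$$\varphi_s(z_t)\ge\frac{wr_k}{4\beta},\qquad|\nabla\varphi_s(z_t)|\le3\beta r_k.$$

Undo the translation and call these times $t_k<s_k$. Put $y_k=z_{t_k}$ and $\sigma_k=\sigma(t_k)$. Take the tangent plane of $\varphi_{s_k}/(3\beta r_k)$ at $y_k$, and lower it by a constant if necessary. This gives a 1-Lipschitz affine function $\Lambda_k$ with

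$$\Lambda_k\le\frac{\varphi_{s_k}}{3\beta r_k},\qquad\Lambda_k(y_k)=\frac{w_k}{12\beta^2}.\tag{16}$$

For $j>k$, the inequality $M\ge0$ and (14) give

$$\varphi_{s_k}(y_j)\le-\varphi_{t_j}(z_{s_k})\le2\beta r_j(\sigma_j-\sigma_k).$$

Consequently,

$$\Lambda_k(y_j)\le2^{-(j-k)}(\sigma_j-\sigma_k),\qquad j>k.\tag{17}$$

***Step 2. Summing the cuts***

Fix $N$ with $T:=\tau_N\ge1$; if there is none, then $T^*\le1$. Put $L=\sigma(T)\le2\beta T$. The Cauchy–Schwarz inequality gives

$$\sum_{k=1}^N\frac{\ell_k^2}{\ell_k+\lambda_k}\ge\frac{T^2}{T+L}\ge\frac{T}{3\beta}.$$

Hence (16) yields

$$\sum_{k=1}^N\Lambda_k(y_k)\ge\frac{c_1T}{1+\delta},\qquad c_1=\frac1{4608\beta^7}.\tag{18}$$

Fix an integer $q\ge1$ and split the indices into residue classes modulo $q$. Relabel one class consecutively, and define

$$f_0=0,\qquad f_k=\max\{f_{k-1},\ \Lambda_k+2^{-q}\sigma_k\}.$$

By (17), $f_{k-1}(y_k)\le2^{-q}\sigma_k$. Therefore $(f_k-f_{k-1})(y_k)\ge\Lambda_k(y_k)$. By (16) and (P1), each $f_k$ is at most $2\beta+2^{-q}L$ on the range of $z$.

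Write $\alpha=\alpha_d$, and apply Lemma A1 to each class with $\gamma=2^{-q/(\alpha+1)}$. Since $\gamma^{-\alpha}2^{-q}=\gamma$, summing over the classes and using (18) gives

$$\frac{c_1T}{1+\delta}\le2\beta(1+C_d)\,q\,2^{-q/(\alpha+1)}\,T+2\beta C_d\,q\,2^q.$$

Choose the least $q$ for which the first term on the right is at most half the left-hand side. Then $2^q\le C(1+\delta)^{\alpha+2}$, and hence

$$T\le C(1+\delta)\,q\,2^q\le C(1+\delta)^{\alpha+4}.$$

Letting $N\to\infty$ completes the proof. □

## A.3 Proof of Theorem 1

Adding the same constant to $U$ and $\Phi$, we may assume $0\le U_i\le\bar U$. Write $a_i=\max_j\Phi_j-\Phi_i\ge0$. Steps 1 and 2 apply to every $\chi\ge0$.

***Step 1. Duality***

Take two solutions with the same $\chi$, and mark the second with tildes. Define

$$B=\mu\cdot\tilde H+\tilde\eta c-\tilde\Phi\cdot\dot\mu,$$

and define $\tilde B$ by exchanging the solutions. By (1),

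$$\tilde\Phi\cdot\dot\mu=\sum_{i,j}\mu_i\kappa_ju_{ij}(\tilde\Phi_j-\tilde\Phi_i).$$

If $\tilde\eta>0$, then $\tilde\Phi_j-\tilde\Phi_i\le\tilde\eta\tilde u_{ij}$, so

$$B\ge\frac{\tilde\eta}2\sum_{i,j}\mu_i\kappa_j(u_{ij}-\tilde u_{ij})^2.\tag{19}$$

If $\tilde\eta=0$, then $B=\mu\cdot\tilde H\ge0$. Thus $B,\tilde B\ge0$ almost everywhere.

Every solution satisfies $\Phi\cdot\dot\mu=\mu\cdot H+\eta c$. Using this and (2), we find that $M=(\Phi-\tilde\Phi)\cdot(\tilde\mu-\mu)$ satisfies

$$\dot M=\delta M+\delta(U(\mu)-U(\tilde\mu))\cdot(\mu-\tilde\mu)-B-\tilde B-(\eta-\tilde\eta)(c-\tilde c).$$

We have $(\eta-\tilde\eta)(c-\tilde c)\ge0$. This follows from $c=\varepsilon-\chi/\eta^2$ if $\chi>0$, and from (4) if $\chi=0$. Assumption 1 and the boundedness of $M$ now give

$$\dot M\le\delta M-B-\tilde B,\qquad M(t)\ge\int_t^\infty e^{-\delta(s-t)}(B+\tilde B)(s)\,\mathrm ds\ge0.\tag{20}$$

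A forward time shift of a solution is a solution. Therefore $(\Phi(t)-\Phi(s))\cdot(\mu(s)-\mu(t))\ge0$ for all $s,t$. Dividing by $(s-t)^2$ and letting $s\to t$ yields

$$\dot\Phi\cdot\dot\mu\le0\quad\text{almost everywhere}.\tag{21}$$

***Step 2. Decay of the multiplier***

Where $\eta>0$, differentiation of (5) gives $\dot G=\eta(\dot\mu\cdot H+\dot\mu\cdot\dot\Phi)$. Also,

$$\dot\mu\cdot H=\sum_{i,j}\mu_i\kappa_ju_{ij}(H_j-H_i).$$

Every term is nonpositive, since $\Phi_j>\Phi_i$ implies $H_j\le H_i$. Retain only one $j$ that maximizes $\Phi_j$. For this index, $H_j=0$ and $u_{ij}=a_i/\eta\ge\sqrt{2H_i/\eta}$. Since $\mu\cdot H=\eta c$, Jensen's inequality gives

$$\dot\mu\cdot H\le-\sqrt2\,\kappa_*\eta\sum_i\mu_i(H_i/\eta)^{3/2}\le-\sqrt2\,\kappa_*\eta\,c^{3/2}.$$

With (21) and $G=\eta^2c$, this yields

$$\dot G\le-\kappa_*\sqrt{2c}\,G.\tag{22}$$

The same inequality holds almost everywhere on $\{\eta=0\}$, where $G=\dot G=0$. In particular, $\eta$ is nonincreasing.

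***Step 3. Existence***

First let $\chi>0$, and fix a horizon $T$. Given $\mu\in C([0,T];\Delta)$, solve (2) backward from $\Phi(T)=0$, with $H$ given by (5) and (a). The right-hand side is locally Lipschitz in $\Phi$. Since $H\ge0$, and $H_i=0$ at a maximal component of $\Phi$, we have $0\le\Phi_i\le\bar U$.

The resulting rates are at most $\bar U\sqrt{\varepsilon/\chi}$. Solving the linear equation (1) with these rates defines a continuous map of $C([0,T];\Delta)$ into a compact subset of itself. Schauder's theorem gives a fixed point. The bounds are independent of $T$, so the Arzelà–Ascoli theorem gives a solution on $[0,\infty)$.

We next bound every regularized solution uniformly in $\chi$. Let $a=\max_ia_i$. Evaluating (2) at a largest and a smallest component gives, almost everywhere,

$$\dot a\ge-\delta\bar U+\frac{\kappa_*a^2}{2\eta}.$$

Since $\eta$ is nonincreasing, a positive right-hand side at any time would force $a$ to grow without bound. Hence

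$$0\le H_i\le\frac{a^2}{2\eta}\le\frac{\delta\bar U}{\kappa_*}.\tag{23}$$

The bounded solution of (2) is $\Phi(t)=\int_t^\infty e^{-\delta(s-t)}(\delta U+H)\,\mathrm ds$. Thus $\Phi$ is bounded and Lipschitz uniformly in $\chi$. The functions $\xi_{ij}=\sqrt{\mu_i}\,u_{ij}$ satisfy $\sum_{i,j}\kappa_j\xi_{ij}^2\le2\varepsilon$, so $\mu$ is uniformly Lipschitz as well.

Every sequence $\chi\downarrow0$ therefore has a subsequence along which $\mu,\Phi,\eta$ converge locally uniformly, and $\xi,H$ converge weakly-$*$ in $L^\infty$. In the limit, set $u_{ij}=\xi_{ij}/\sqrt{\mu_i}$ where $\mu_i>0$. Elsewhere, use the formula in (a) if $\eta>0$, and zero if $\eta=0$.

Equations (1), (2), and (5) pass to the limit, and $c\le\varepsilon$ by convexity. Condition (a) passes to the limit on $\{\eta>0\}$. So do the inequalities $a^2\le2\delta\bar U\eta/\kappa_*$ and $\mu\cdot H\le\varepsilon\eta$, which give (b) on $\{\eta=0\}$. This proves (i).

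***Step 4. Deadline***

Take any solution with $\chi=0$, and let $T^*=\inf\{t:\eta(t)=0\}$. By Step 2, $\eta=0$ after $T^*$. We may assume $T^*>0$.

Multiply $t$ and $\eta$ by $\sqrt{2\varepsilon}$, and divide $\delta,u,H$ by the same number. This reduces the problem to $\varepsilon=1/2$. On $[0,T^*)$ we then have $c=1/2$, and we take the continuous versions of $u,H,\dot\mu$.

We apply Lemma A2 with $d=n$, $\beta=4/\kappa_*$, and

$$z_t=\left(\sqrt{\mu_i(t)}\right)_i,\qquad r=\eta,\qquad\varphi_s(y)=\sum_ia_i(s)\left(y_i^2-\mu_i(s)\right),$$

$$B(t,s)=\mu(t)\cdot H(s)+\frac{\eta(s)}2-\Phi(s)\cdot\dot\mu(t).$$

Each $\varphi_s$ is convex because $a_i\ge0$. Step 1 gives $B\ge0$ and $B(s,s)=0$.

*Condition (P1).* By (22), $e^{\kappa_*t/2}\eta(t)$ is nonincreasing. Hence $\eta\to0$ at $T^*$, even if $T^*=\infty$. The Cauchy–Schwarz inequality bounds the outflow from $i$:

$$\mu_i\sum_j\kappa_ju_{ij}\le\sqrt{2c\mu_i}=\sqrt{\mu_i}.$$

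Thus $\sqrt{\mu_i(t)}+t/2$ is nondecreasing, and $\sqrt{\mu_i}$ has variation at most $1+T$ on $[0,T]$. The length of $z$ is at most $n(1+T)\le\beta(1+T)$. Its range has diameter at most $\sqrt2$.

*Condition (P2).* We have

$$\varphi_s(z_t)=\Phi(s)\cdot(\mu(s)-\mu(t)).\tag{24}$$

Hence $M(t,t+h)$ is the function $M$ of Step 1 for the solution and its shift by $h$. The condition follows from (20).

*Condition (P3).* By (24) and $H\ge0$,

$$\varphi_s(z_t)=\int_t^s\Phi(s)\cdot\dot\mu(\tau)\,\mathrm d\tau\ge\int_t^s\left(\frac{\eta(s)}2-B(\tau,s)\right)\mathrm d\tau.$$

Since $\kappa_*a_i^2\le\eta^2\sum_j\kappa_ju_{ij}^2$, the triangle inequality and (19) give

$$\begin{aligned}|\nabla\varphi_s(z_t)|&\le\frac{2\eta(s)}{\sqrt{\kappa_*}}\Big(\sum_{i,j}\mu_i(t)\kappa_ju_{ij}(s)^2\Big)^{1/2}\\&\le\frac2{\sqrt{\kappa_*}}\left(\eta(s)+\sqrt{2\eta(s)B(t,s)}\right)\le\beta\left(\eta(s)+B(t,s)\right).\end{aligned}$$

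Lemma A2 applies. Undoing the rescaling gives (8) with $A=\alpha_n+4$.

***Step 5. Equilibrium and uniqueness***

From $T^*$ onward, all components of $\Phi$ agree. By (2), $\delta U_i(\mu)+H_i$ is then independent of $i$ almost everywhere. Since $H\ge0$ and $\mu\cdot H=0$, every occupied action maximizes $U$. By continuity, $\mu(t)$ is a Nash equilibrium for all $t\ge T^*$.

Suppose that $\mu$ were always a Nash equilibrium from some $t_0<T^*$. Take $i$ with $\mu_i(t_0)>0$. The rates are locally bounded on $[t_0,T^*)$, so $i$ remains occupied and $U_i$ remains maximal there. If $j$ maximizes $\Phi_j$, then almost everywhere

$$\dot a_i=\delta a_i+\delta(U_i-U_j)+H_i\ge0.$$

Since $a_i(T^*)=0$, we get $a_i(t_0)=0$. This holds for every occupied $i$, so $G(t_0)=0$, a contradiction. Hence $T^*$ is the first time from which $\mu$ is always a Nash equilibrium.

Now take two solutions with the same initial state and $T^*\le\tilde T^*$. Then $M(0)=0$, so $B=0$ almost everywhere by (20). By (19), $\mu_iu_{ij}=\mu_i\tilde u_{ij}$ almost everywhere on $[0,\tilde T^*)$. Both paths therefore solve the same linear equation, and they agree on $[0,\tilde T^*]$. The preceding characterization gives $T^*=\tilde T^*$.

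This proves (ii) and the uniqueness statements in (iii). The convergence in (iii) follows from this uniqueness and the compactness in Step 3. □

## A.4 Proof of Theorem 2

Rescale $g$ and $V$ so that $\rho=1$, and put $R=\operatorname{diam}(X)$. The set $\mathcal D_\varepsilon$ is closed, convex, and uniformly integrable in the separable space $L^1(\kappa)$. It is therefore weakly compact and weakly metrizable, and $K_\varepsilon$ is compact and convex.

With $m_t=\int g\,\mathrm d\mu_t$ and $v_t=\int gu_t\,\mathrm d\kappa$, Definition 2 becomes

$$\dot m=v-m,\qquad v_t\in\operatorname*{arg\,max}_{v'\in K_\varepsilon}\,p_t\cdot v',\qquad p_t=\delta\int_t^\infty e^{-(1+\delta)(s-t)}V(m_s)\,\mathrm ds.\tag{25}$$

***Step 1. Existence***

The measurable maps $v:[0,\infty)\to K_\varepsilon$ form a weakly compact convex subset of $L^2(e^{-\delta t}\mathrm dt;\mathbb R^d)$. Weak convergence of $v$ implies pointwise convergence of $m$, and hence strong convergence of $p$.

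Assign to $v$ the set of maps $v'$ that maximize $\int_0^\infty e^{-\delta t}p_t\cdot v_t'\,\mathrm dt$. This correspondence has nonempty convex values and a weakly closed graph. The Kakutani–Fan–Glicksberg theorem gives a fixed point, which solves (25) almost everywhere.

The map $u\mapsto\int gu\,\mathrm d\kappa$ is a continuous surjection from the compact metrizable space $\mathcal D_\varepsilon$ onto $K_\varepsilon$. It thus has a Borel right inverse, which lifts $v$ to a solution.

***Step 2. Duality and decay***

We may modify $v$ on a null set so that the maximization in (25) holds at every time. Note that $\dot p=(1+\delta)p-\delta V(m)$. For two solutions of (25), the function $M=(p-\tilde p)\cdot(\tilde m-m)$ satisfies

$$\begin{aligned}\dot M&=\delta M+\delta(V(m)-V(\tilde m))\cdot(m-\tilde m)-(p-\tilde p)\cdot(v-\tilde v)\\&\le\delta M-\tilde p\cdot(\tilde v-v).\end{aligned}\tag{26}$$

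Since $\tilde p\cdot(\tilde v-v)\ge0$ and $M$ is bounded, we have $M\ge0$.

Comparison with the stationary solution $(m,v,p)=(m^*,m^*,0)$ gives $p\cdot(m^*-m)\ge0$. The ball in Assumption 2 gives $p\cdot(v-m^*)\ge|p|$. Hence

$$r:=\max_{v'\in K_\varepsilon}p\cdot(v'-m)\ge|p|.$$

Comparison with time shifts gives $\dot p\cdot\dot m\le0$. The function $r$ is Lipschitz, and the envelope formula yields

$$\dot r=\dot p\cdot\dot m-r\le-r\quad\text{almost everywhere}.$$

Let $T^*=\inf\{t:r(t)=0\}$. From that time on, $p=0$ and hence $V(m)=0$. All actions then have the same utility, so $\mu_t$ is a Nash equilibrium.

***Step 3. Deadline***

If $T^*>0$, apply Lemma A2 with $\beta=\max\{3,R\}$ and

$$z_t=m_t,\qquad\varphi_s(y)=p_s\cdot(m_s-y),\qquad B(t,s)=p_s\cdot(v_s-v_t).$$

Condition (P1) follows from $|\dot m|\le R$ and Step 2. Condition (P2) is (26) applied to time shifts.

For (P3), we have $|\nabla\varphi_s|=|p_s|\le r(s)$. Moreover,

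$$-\frac{\mathrm d}{\mathrm dt}\varphi_s(m_t)=r(s)-B(t,s)+\varphi_s(m_t).$$

For $0\le s-t\le1$, it follows that

$$\varphi_s(m_t)=\int_t^se^{\tau-t}\left(r(s)-B(\tau,s)\right)\mathrm d\tau\ge\int_t^s\left(r(s)-3B(\tau,s)\right)\mathrm d\tau.$$

Lemma A2 now gives the stated bound. □
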